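# On Necessary and Sufficient Conditions for Stability of Multistage Stochastic Decision Problems

Claude

*Autonomous unpublished manuscript*

**Summary.** We study finite-horizon stochastic decision problems on Polish spaces in which the costs, the constraint sets and the decision-dependent probability measures are Borel in the history and are all approximated. We call an approximation stable if, under every bounded continuous perturbation of the costs, the optimal value functions converge and nearly optimal decisions accumulate at optimal ones. This is required at each stage, in distribution along strategies with stochastically bounded costs. Under finiteness and uniform integrability assumptions, stability is shown to be equivalent to two one-step conditions, one on the costs and constraints and one on the measures. Neither continuity of the data nor compactness of the constraint sets is presupposed. If, in addition, the first condition holds and the original problem is inf-compact and always offers two decisions, then convergence of the perturbed optimal values alone forces stability. We also derive pointwise sufficient conditions which mix weak and setwise convergence. The results replace the sufficient conditions of Mänz and Vogel (2006) by a characterization.

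## 1 Introduction

In a multistage decision problem, observations and actions alternate. At stage $k$ the decision maker knows the history $h=(s_1,x_1,\dots,x_{k-1},s_k)$, selects a decision $x$ from a constraint set $D_k(h)$, and then observes a state with distribution $P_{k+1}(\cdot|h,x)$. The expected sum of the stage costs $c_1,\dots,c_m$ is to be minimized. The Bellman Principle leads to the recursion

$$\Phi_k(h)=\inf_{x\in D_k(h)}\int\big(c_k+\Phi_{k+1}\big)(h,x,s)\,P_{k+1}(ds|h,x).$$

In practice $c_k$, $D_k$ and $P_{k+1}$ are estimated or discretized, and one would like to know exactly which approximations preserve optimal values and decisions.

For decision-dependent measures several sufficient conditions are known. Langen [13] works with continuous weak convergence of the transition probabilities. Kara and Yüksel [11] treat continuous weak convergence and, separately, setwise convergence, for bounded costs and compact decision sets; see [6] for a recent account. For measures which do not depend on the decisions, Keehan and Royset [12] allow unbounded costs under equi-semicontinuity assumptions on the approximate value functions. In the decision-independent case the right topology is also known. Backhoff-Veraguas, Bartl, Beiglböck and Eder [1] showed that Hellwig's information topology ([9], [3]) agrees with the topology of the nested distance [15] for a bounded metric, and that it is the coarsest one making the values of bounded continuous optimal stopping problems continuous.

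Our starting point is Theorem 5 of Mänz and Vogel [14], which admits history-dependent data without continuity in the states. Its assumptions (i)–(iii) ask for convergence of the costs and of uniformly compact constraint sets, pointwise in the states and continuously in the decisions. Assumption (iv) asks for convergence of integrals of local suprema of $|c_k^{(n)}+\Phi_{k+1}^{(n)}|$, and thus involves the unknown approximate value functions. As printed, (iv) also needs a repair. With one stage, one decision, states $\pm1$, $c_1=s_2$, $P_2^{(0)}=\delta_1$ and $P_2^{(n)}=\delta_{-1}$, all assumptions hold, but the optimal values are $1$ and $-1$. Signed envelopes, as in Theorem 4 of [14], have to be used.

We ask which conditions on the data are necessary and sufficient for a conclusion of this type to hold and to survive bounded continuous changes of the costs. To allow for mutually singular measures and merely measurable data, we compare the models in distribution along strategies. Under the finiteness assumptions of Section 2 and an integrability assumption (I), we prove the following.

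- Stability is equivalent to an epi-convergence condition (C) on the stage costs and constraints together with a condition (P) on the one-step measures (Theorem 3). Neither condition involves a value function.
- Suppose that (C) holds and that the original problem always offers two decisions. Then stability is equivalent to convergence of the perturbed optimal values together with inf-compactness of the original problem (Theorem 4). This is a counterpart of the result of [1] for decision-dependent measures and varying constraints.
- The conditions hold if the data converge pointwise, with asymptotically compact level sets and uniform integrability, where the measures may converge weakly in some state components and setwise in the others (Theorem 5). Pointwise conclusions as in [14] follow. For a finite horizon this covers both regimes of [11].

There are three limitations. We do not treat infinite horizons. We do not cover the semicontinuous variants in [12], [13] and [14], whose conclusions are weaker than continuous convergence. Finally, for one fixed cost function, such as zero, the values may converge although the measures do not converge at all; our notion of stability deliberately excludes this.

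Section 2 describes the model. Section 3 characterizes stability for one-stage problems with a random parameter, and Section 4 deals with integrals. Section 5 contains the multistage theorems. Section 6 provides pointwise conditions.

## 2 Mathematical Model

All state spaces $\mathbb S_1,\dots,\mathbb S_{m+1}$ and decision spaces $\mathbb A_1,\dots,\mathbb A_m$ are Polish. Spaces $\mathcal P(\cdot)$ of probability measures carry the weak topology, and $C_b$ denotes the bounded continuous functions. In order to treat the initial distribution like the other ones, we add a stage $0$ with one-point spaces $\mathbb H_0,\mathbb A_0$ and zero costs. The history spaces are $\mathbb H_{k+1}:=\mathbb H_k\times\mathbb A_k\times\mathbb S_{k+1}$.

For $n\in N_0=\{0,1,\dots\}$ and $k=0,\dots,m$, the model $(DM^{(n)})$ consists of multifunctions $D_k^{(n)}$ with Borel graphs, Borel kernels $P_{k+1}^{(n)}:\mathbb H_k\times\mathbb A_k\to\mathcal P(\mathbb S_{k+1})$, and Borel costs $c_k^{(n)}$ on $\mathbb H_{k+1}$. The original model has index $0$. We combine costs and constraints in

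$$q_k^{(n)}(h,x):=\int c_k^{(n)}(h,x,s)\,P_{k+1}^{(n)}(ds|h,x)\ \text{ if }x\in D_k^{(n)}(h),\qquad q_k^{(n)}(h,x):=+\infty\ \text{ otherwise}.$$

The integral is assumed to exist in $(-\infty,+\infty]$. We call $x$ *feasible* at $h$ if $q_k^{(n)}(h,x)<\infty$.

A perturbation $g\in C_b(\mathbb H_{m+1})$ is added to the total costs. Omitting the index $n$, we put $\Phi_{m+1,g}:=g$ and

$$G_{k,g}(h,x):=\int\Phi_{k+1,g}(h,x,s)\,P_{k+1}(ds|h,x),\quad f_{k,g}:=q_k+G_{k,g},\quad \Phi_{k,g}(h):=\inf_x f_{k,g}(h,x),$$

with $G_{k,g}:=0$ at infeasible pairs. The set of minimizers is $W_{k,g}(h)$, and the optimal value is $v(g):=\Phi_{0,g}$. The subscript $g$ is dropped if $g=0$.

*Throughout we assume, for all models, stages and histories, that $\inf_xq_k(h,x)$ and $\Phi_k(h)$ are finite and that the integral defining $G_k$ converges absolutely at feasible pairs.* Then $|\Phi_{k,g}-\Phi_k|\le\|g\|_\infty$.

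We use the following facts from [4, Lemma 7.30 and Propositions 7.47–7.50]. A function is lower semianalytic if its strict sublevel sets are analytic. Such functions are universally measurable, and the class is closed under sums, integration against Borel kernels and partial infima. An analytic subset of a product has a universally measurable selection over its projection, and $\varepsilon$-minimizers can be chosen universally measurably. In particular, $f_{k,g}$ and $\Phi_{k,g}$ are lower semianalytic. Below, measurable means universally measurable.

A *strategic measure* is the law $\lambda\in\mathcal P(\mathbb H_{m+1})$ generated by an admissible randomized strategy. Equivalently, for each $k$ its marginal $\nu$ on $\mathbb H_k\times\mathbb A_k$ is carried by the feasible pairs, and its marginal on $\mathbb H_{k+1}$ is $\nu\otimes P_{k+1}$. With $r_{k,g}:=f_{k,g}-\Phi_{k,g}\ge0$, define the *regret*

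$$R_g(\lambda):=\sum_{k}\int r_{k,g}\,d\lambda,$$

and put $R_g(\lambda):=+\infty$ if $\lambda$ is not strategic. This functional is convex, and $v(g)+R_g(\lambda)$ is the expected total cost, computed by iterated integration. We have

$$v(g)+R_g(\lambda)=v(0)+R(\lambda)+\int g\,d\lambda,\qquad \inf_\lambda R_g(\lambda)=0.\tag{1}$$

Indeed, the bounded functions $\Delta_k:=\Phi_{k,g}-\Phi_k$ satisfy $r_{k,g}-r_k=\int\Delta_{k+1}\,dP_{k+1}-\Delta_k$ at feasible pairs, and the integrals telescope. The second equation follows by using $\varepsilon$-minimizers at every stage.

## 3 Stability of Parametric One-Stage Problems

Let $\mathbb H$ and $\mathbb A$ be Polish, and let $\mu_n\to\mu_0$ weakly on $\mathbb H$. Sequences may be indexed by any infinite set of positive integers. A *limit law* is a weak cluster point. Recall that a sequence of laws is tight if, for all $\varepsilon,\eta>0$, some finite union of $\varepsilon$-balls of a complete metric eventually has measure at least $1-\eta$.

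**Definition 1.** *Measurable maps $Y_n$ from $\mathbb H$ into a Polish space converge to $Y_0$ along $(\mu_n)$ if the law of $(h,Y_n(h))$ under $\mu_n$ converges weakly to the law of $(h,Y_0(h))$ under $\mu_0$.*

Equivalently, these laws are tight, and $y=Y_0(h)$ holds almost surely under every limit law. For Dirac measures at $h_n\to h$, the definition says $Y_n(h_n)\to Y_0(h)$. The notion is that of measure-function pairs ([10], [8]). Its application to conditional distributions is the idea of the information topology [9].

**Lemma 1.** *(i) Let $Y_n\to Y_0$ along $(\mu_n)$, and let $\lambda_n\to\lambda_0$ on a Polish product $\mathbb H\times\mathbb E$, with first marginals $\mu_n$. Then $Y_n\to Y_0$ along $(\lambda_n)$.*

*(ii) Kernels $P_n:\mathbb H\to\mathcal P(\mathbb S)$ converge to $P_0$ along $(\mu_n)$ if and only if $P_n\psi:=\int\psi\,dP_n$ converges to $P_0\psi$ along $(\mu_n)$ for all $\psi\in C_b(\mathbb S)$.*

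*Proof.* (i) The laws of $(h,e,Y_n(h))$ are tight. Each limit law has the marginal $\lambda_0$ and satisfies $y=Y_0(h)$, which determines it.

(ii) Necessity is clear. Conversely, countably many maps $p\mapsto\int\psi\,dp$ embed $\mathcal P(\mathbb S)$ homeomorphically in $\mathbb R^{\mathbb N}$. The embedded maps converge along $(\mu_n)$, because all their coordinates do. Weak convergence passes to a subspace carrying all the measures and their limit. □

Now let $u_n:\mathbb H\times\mathbb A\to(-\infty,+\infty]$, $n\in N_0$, be lower semianalytic with finite infima $U_n(h):=\inf_xu_n(h,x)$. For $g\in C_b(\mathbb H\times\mathbb A)$, put $U_n^g(h):=\inf_x(u_n+g)(h,x)$.

A *decision sequence over* $(\mu_n)$ consists of laws $\nu_n$ on $\mathbb H\times\mathbb A$ with first marginals $\mu_n$, given for infinitely many of the indices. It is *$u$-bounded* if

$$\lim_{L\to\infty}\sup_n\nu_n(u_n>L)=0.$$

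It is *asymptotically optimal* for $u$ if $u_n-U_n$ is $\nu_n$-almost surely finite and tends to zero in probability.

**Definition 2.** *The functions $u_n$ epi-converge to $u_0$ along $(\mu_n)$ if the following two conditions hold.*

*(E1) For every $u$-bounded decision sequence, the laws of $(h,x,u_n(h,x))$ are tight on $\mathbb H\times\mathbb A\times\mathbb R$, and $y\ge u_0(h,x)$ almost surely under every limit law.*

*(E2) Let $\delta:\mathbb H\to\mathbb A$ be Borel with $u_0(h,\delta(h))<\infty$ $\mu_0$-almost surely. Then there is a $u$-bounded decision sequence, defined on the whole index set, under which $(h,x,u_n(h,x))$ converges in law to $(h,\delta(h),u_0(h,\delta(h)))$, where $h\sim\mu_0$. We call it a recovery sequence for $\delta$.*

This is a relative of epi-convergence in distribution [16], with the parameter retained and equi-coercivity included.

**Lemma 2.** *Let $u_n$ epi-converge to $u_0$ along $(\mu_n)$, and let $u_n'=u_n+G_n$ with real-valued measurable $G_n$. Suppose that every $u'$-bounded decision sequence is $u$-bounded, and that $G_n\to G_0$ along every weakly convergent $u$-bounded decision sequence. Then $u_n'$ epi-converges to $u_0'$ along $(\mu_n)$.*

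*Proof.* Every subsequence of a $u'$-bounded sequence has a further subsequence on which $(h,x,u_n)$ converges in law, with $y\ge u_0(h,x)$ in the limit. By Lemma 1, $(h,x,u_n+G_n)$ then converges in law to $(h,x,y+G_0(h,x))$. This gives (E1). By the same argument, recovery sequences for $u$ are recovery sequences for $u'$. □

**Theorem 1.** *The following statements are equivalent.*

*(a) $u_n$ epi-converges to $u_0$ along $(\mu_n)$.*

*(b) For each $g\in C_b(\mathbb H\times\mathbb A)$, we have $U_n^g\to U_0^g$ along $(\mu_n)$, and every asymptotically optimal sequence for $u+g$ is tight, with all limit laws carried by $\{u_0+g=U_0^g\}$.*

*(c) For each $g\in C_b(\mathbb H\times\mathbb A)$, we have $U_n^g\to U_0^g$ along $(\mu_n)$, and the infimum $U_0^g(h)$ is attained for $\mu_0$-almost all $h$.*

*Proof.* (a)⇒(b). By Lemma 2 we may take $g=0$. Choose a Borel $\delta$ which is $\mu_0$-almost surely an $\varepsilon$-minimizer of $u_0$. Since $U_n\le u_n$, a recovery sequence for $\delta$ shows that $U_n$ is bounded above in probability. It also shows that every limit law of $(h,U_n)$ satisfies $y\le U_0(h)+\varepsilon$.

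Hence an asymptotically optimal sequence is $u$-bounded. By (E1), the laws of $(h,x,U_n(h))$ under it are tight, and their limits satisfy $y\ge u_0(h,x)\ge U_0(h)$. As $\varepsilon$ is arbitrary, equality holds throughout. Asymptotically optimal sequences exist on the whole index set, so (b) follows.

(b)⇒(c). A limit law in (b) has first marginal $\mu_0$ and is carried by minimizers.

(c)⇒(a). Let $d$ be a complete metric on $\mathbb A$ and $(a_j)$ a dense sequence. For integers $i\ge0$, put $g_{ij}(x):=i\min\{1,d(x,a_j)\}$ and

$$\bar u(h,x):=\sup_{i,j}\big(U_0^{g_{ij}}(h)-g_{ij}(x)\big).$$

Then $\bar u(h,\cdot)$ is a lower semicontinuous (l.s.c.) minorant of $u_0(h,\cdot)$. Letting $a_j\to x$ and then $i\to\infty$ shows that it is the l.s.c. hull. In particular, $\inf_x(\bar u+g)=U_0^g$.

We first describe a construction. Let $B\subset\mathbb H$ have positive measure, and let $\delta_l:B\to\mathbb A$ be countably many measurable maps with $\bar u(h,\delta_l(h))<\infty$. By Lusin's theorem there is a compact $C\subset B$, with $\mu_0(B\setminus C)$ as small as we like, on which all $U_0^{g_{ij}}$, $\delta_l$ and $\bar u(\cdot,\delta_l(\cdot))$ are continuous. On $C\times\mathbb A$, the function $\bar u$ is l.s.c. and at least $\min_CU_0$.

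Suppose that the graphs of the $\delta_l$ over $C$ form a locally finite family, and that $\bar u$ is bounded on their union $\Gamma$. Then $\Gamma$ is closed and $\bar u|_\Gamma$ is continuous. The function equal to $\bar u$ on $\Gamma$ and to $\min_CU_0$ elsewhere is upper semicontinuous and lies below the l.s.c. function $\min\{\bar u,\sup_\Gamma\bar u\}$. Hahn's insertion theorem gives a continuous function between the two. By Tietze's theorem we obtain $\varphi\in C_b(\mathbb H\times\mathbb A)$ with

$$\varphi\le\bar u\ \text{ on }C\times\mathbb A,\qquad \varphi=\bar u\ \text{ on }\Gamma.\tag{2}$$

This applies in particular to a single map $\delta$. In that case, let $g_\delta\in C_b$ equal $-\varphi+\min\{1,d(x,\delta(h))\}$ on $C\times\mathbb A$. For $h\in C$ we have $U_0^{g_\delta}(h)=0$, and no point other than $\delta(h)$ can minimize $(u_0+g_\delta)(h,\cdot)$.

*Step 1: $u_0=\bar u$ almost surely under every law with first marginal $\mu_0$.* Otherwise $\{\bar u<u_0\}$ contains a compact set whose projection $B$ has positive measure. Let $\delta$ be a selection of this set. For $h\in C$ we have $(u_0+g_\delta)(h,\delta(h))>0$, so the infimum is not attained. This contradicts (c).

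*Step 2: level sets.* Put $d_j(x):=\min_{i\le j}d(x,a_i)$ and

$$B_j(\varepsilon,L):=\{h:\ u_0(h,x)<L\text{ and }d_j(x)>\varepsilon\text{ for some }x\}.$$

These analytic sets decrease in $j$. We claim that their $\mu_0$-measures tend to zero. If not, choose on their intersection $B$ measurable maps $\delta_j$ with $u_0(h,\delta_j(h))<L$ and $d_j(\delta_j(h))>\varepsilon$. The graphs are locally finite, since $\delta_j$ avoids the open $\varepsilon$-ball about $a_i$ for $j\ge i$. Take $\varphi$ from (2) and put

$$\tau(x):=\sum_{i\ge1}2^{-i}\big(1-d(x,a_i)/\varepsilon\big)^+.$$

Then $\tau>0$ and $\tau(\delta_j(h))\le2^{-j}$. For $g=\tau-\varphi$ and $h\in C$, we get $U_0^g(h)=0$ and $u_0+g\ge\tau>0$. This again contradicts (c).

*Step 3: (E1).* Let $(\nu_n)$ be $u$-bounded, and let $\varepsilon,\eta>0$. Choose $L>0$ with $\sup_n\nu_n(u_n>L)\le\eta$ and $\mu_0(U_0\le-L)\le\eta$. Put

$$g(x):=-2L\min\{1,(d_j(x)/\varepsilon-1)^+\}.$$

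If $d_j(x)\ge2\varepsilon$ and $u_n(h,x)\le L$, then $U_n^g(h)\le-L$. If $U_0^g(h)\le-L<U_0(h)$, a point $x$ with $u_0(h,x)+g(x)<\min\{U_0(h),1-L\}$ shows that $h\in B_j(\varepsilon,L+1)$. The portmanteau theorem therefore gives

$$\limsup_n\nu_n(d_j\ge2\varepsilon)\le\eta+\mu_0(U_0^g\le-L)\le2\eta+\mu_0(B_j(\varepsilon,L+1)).$$

By Step 2, $(\nu_n)$ is tight. Since $u_n\ge U_n$, the laws of $(h,x,u_n)$ are tight too. Passing to the limit in $u_n\ge U_n^{g_{ij}}-g_{ij}$ by Lemma 1 gives $y\ge\bar u(h,x)$. Step 1 completes the proof of (E1).

*Step 4: (E2).* Given $\delta$ and $\eta$, construct $g_\delta$ with $\mu_0(C)>1-\eta$. Let $\nu_n$ be induced by $1/n$-minimizers of $u_n+g_\delta$. By (c), this sequence is $u$-bounded. By (c) and (E1), each limit law of $(h,x,u_n)$ satisfies

$$y+g_\delta(h,x)=U_0^{g_\delta}(h),\qquad y\ge u_0(h,x).$$

Thus $x$ is a minimizer and $y=u_0(h,x)$. For $h\in C$ this forces $x=\delta(h)$. So the upper limit of the Prokhorov distances to the law required in (E2) is at most $\eta$. A diagonal choice with $\eta\downarrow0$ gives a recovery sequence. □

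## 4 Sufficient Conditions for Convergence of Integrals

The next theorem carries convergence along sequences through the integration step of the recursion. The integrands need not be semicontinuous.

**Theorem 2.** *Let $\nu_n\to\nu_0$ on a Polish space $\mathbb T$, and let the kernels $P_n:\mathbb T\to\mathcal P(\mathbb S)$ converge to $P_0$ along $(\nu_n)$.*

*(i) The laws $\lambda_n:=\nu_n\otimes P_n$ converge weakly to $\lambda_0:=\nu_0\otimes P_0$.*

*(ii) Let real functions $Y_n$ converge to $Y_0$ along $(\lambda_n)$, where $Y_n(t,\cdot)$ is $P_n(t)$-integrable for $\nu_n$-almost all $t$, $n\in N_0$. Suppose that $T_{n,L}(t):=\int(|Y_n(t,s)|-L)^+P_n(ds|t)$ satisfies*

$$\lim_{L\to\infty}\limsup_n\int\min\{1,T_{n,L}\}\,d\nu_n=0.\tag{3}$$

*Then $\int Y_n\,dP_n\to\int Y_0\,dP_0$ along $(\nu_n)$.*

*Proof.* For $\psi\in C_b(\mathbb T\times\mathbb S)$, the map $(t,p)\mapsto\int\psi(t,s)\,p(ds)$ is bounded and continuous. This proves (i) and shows that $\int\psi\,dP_n\to\int\psi\,dP_0$ along $(\nu_n)$.

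Given $\varepsilon>0$, choose $L$ such that the integral in (3) is less than $\varepsilon$ for $n=0$ and for all large $n$. Let $Y_n^L$ be the truncation of $Y_n$ to $[-L,L]$. Choose $\psi\in C_b$ with $\int|Y_0^L-\psi|\,d\lambda_0<\varepsilon$. By Definition 1, $\int|Y_n^L-\psi|\,d\lambda_n<\varepsilon$ for large $n$. Hence, for $n=0$ and for large $n$,

$$\int\min\Big\{1,\Big|\int Y_n\,dP_n-\int\psi\,dP_n\Big|\Big\}\,d\nu_n<2\varepsilon.$$

Testing against bounded Lipschitz functions on $\mathbb T\times\mathbb R$ gives (ii). □

The following lemma connects Definition 1 with pointwise assumptions. It is a Fatou-type statement, in the spirit of [7], for the weak-strong convergence of Schäl [17] and Balder [2].

**Lemma 3.** *Let $\mu_n\to\mu_0$ weakly on a Polish product $\mathbb Z_*\times\mathbb W$, and let the first marginals converge setwise. Let $Y_n$ be measurable with values in $[-\infty,\infty]$. Suppose that, for $\mu_0$-almost all $(z,w)$,*

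$$\liminf_nY_n(z,w_n)\ge Y_0(z,w)\quad\text{whenever }w_n\to w.$$

*Then $y\ge Y_0(z,w)$ almost surely under every limit law of $(z,w,Y_n)$. In particular, if the functions are real-valued and the assumption holds for both $Y_n$ and $-Y_n$, then $Y_n\to Y_0$ along $(\mu_n)$.*

*Proof.* For $n\ge1$ we may make $Y_n$ Borel by setting it to $+\infty$ on a $\mu_n$-null set. For $O$ in a countable base of $\mathbb W$, put

$$a_{j,O}(z):=\inf\{Y_n(z,w):\ n\ge j,\ w\in O\}.$$

The vector $a=(a_{j,O})$ is measurable and does not depend on $n$. By setwise convergence, it converges to itself along the first marginals, and hence along $(\mu_n)$ by Lemma 1. The condition "$w\notin O$ or $y\ge a_{j,O}$" is closed in $(w,y,a)$ and holds for $y=Y_n$, $n\ge j$. So every limit law satisfies $y\ge\sup_{j,\,O\ni w}a_{j,O}(z)$. By assumption, this supremum is almost surely at least $Y_0(z,w)$. □

## 5 Stability of Multistage Problems

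We now specify the distributions of histories along which the models are compared.

**Definition 3.** *A $0$-sequence consists of copies of the unique law on $\mathbb H_0$. A $(k+1)$-sequence is a weakly convergent sequence $(\nu_n\otimes P_{k+1}^{(n)})$, where $(\nu_n)$ is a $q_k$-bounded decision sequence over a $k$-sequence.*

Thus $k$-sequences are convergent laws of histories generated in the approximate models by strategies whose past stage costs are bounded above in probability. Nothing is assumed about their limits.

**Definition 4.** *The approximation is stable if, for every $g\in C_b(\mathbb H_{m+1})$, every $k=0,\dots,m$ and every $k$-sequence $(\mu_n)$,*

*(i) $\Phi_{k,g}^{(n)}\to\Phi_{k,g}^{(0)}$ along $(\mu_n)$, and*

*(ii) every decision sequence over $(\mu_n)$ which is asymptotically optimal for $f_{k,g}$ is tight, and its limit laws are carried by the graph of $W_{k,g}^{(0)}$.*

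For Dirac measures, these statements give the convergence of value functions and the inclusion for outer limits of solution sets considered in [14]. For $k=0$, they say $v^{(n)}(g)\to v^{(0)}(g)$.

Put $T_{k,L}^{(n)}(h,x):=\int(|\Phi_{k+1}^{(n)}(h,x,s)|-L)^+P_{k+1}^{(n)}(ds|h,x)$. Each of the following conditions refers to all $k=0,\dots,m$, all $k$-sequences $(\mu_n)$, and the decision sequences over them.

**(I)** Every $f_k$-bounded decision sequence is $q_k$-bounded. Every $q_k$-bounded decision sequence satisfies (3) with $T_{n,L}=T_{k,L}^{(n)}$.

**(C)** $q_k^{(n)}$ epi-converges to $q_k^{(0)}$ along $(\mu_n)$.

**(P)** $P_{k+1}^{(n)}\to P_{k+1}^{(0)}$ along every weakly convergent $q_k$-bounded decision sequence.

Condition (I) can be checked from bounds on the value functions and requires no convergence of them. Its first half is automatic if the costs have a common lower bound. Both halves are automatic for uniformly bounded costs. Since $|G_k^{(n)}|\le L+T_{k,L}^{(n)}$, under (I) the $q_k$-bounded and the $f_{k,g}$-bounded sequences coincide. We then simply call them *bounded*.

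**Theorem 3.** *Let (I) hold. Then the approximation is stable if and only if (C) and (P) hold. In that case, $f_{k,g}^{(n)}$ epi-converges to $f_{k,g}^{(0)}$ along every $k$-sequence, for all $k$ and $g$.*

*Proof.* Assume (C) and (P), and fix $g$. We use backward induction. The continuous function $\Phi_{m+1,g}^{(n)}=g$ converges along every $(m+1)$-sequence. Suppose that $\Phi_{k+1,g}^{(n)}\to\Phi_{k+1,g}^{(0)}$ along all $(k+1)$-sequences, and let $(\mu_n)$ be a $k$-sequence.

Let $\nu_n\to\nu_0$ be a bounded decision sequence over it. By (C), $\nu_0$ is carried by feasible pairs. By (P) and Theorem 2(i), $(\nu_n\otimes P_{k+1}^{(n)})$ is a $(k+1)$-sequence. The induction hypothesis, (I) and Theorem 2(ii) give $G_{k,g}^{(n)}\to G_{k,g}^{(0)}$ along $(\nu_n)$. By Lemma 2, $f_{k,g}^{(n)}$ epi-converges to $f_{k,g}^{(0)}$ along $(\mu_n)$. Theorem 1 yields both parts of Definition 4 at stage $k$.

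Conversely, assume stability and fix a $k$-sequence. Adding $g'\in C_b(\mathbb H_k\times\mathbb A_k)$ to $g$ adds $g'$ to $f_{k,g}$. So Theorem 1 shows that $f_{k,g}^{(n)}$ epi-converges to $f_{k,g}^{(0)}$ for every $g$.

Take $g=\alpha\psi(s_{k+1})$ with an integer $\alpha$ and $\psi\in C_b(\mathbb S_{k+1})$. Writing $p_n:=P_{k+1}^{(n)}\psi$, we have $f_{k,g}^{(n)}=f_k^{(n)}+\alpha p_n$. Let $\nu_n\to\nu_0$ be a bounded decision sequence. By (E1), the laws of $(h,x,f_k^{(n)},p_n)$ are tight, and each limit $(h,x,y,p)$ satisfies almost surely

$$y+\alpha p\ge f_k^{(0)}(h,x)+\alpha p_0(h,x)\quad\text{for all integers }\alpha.$$

The case $\alpha=0$ shows that $(h,x)$ is feasible. Letting $\alpha\to\pm\infty$ gives $p=p_0(h,x)$. Hence (P) follows from Lemma 1(ii).

Now Theorem 2 and the convergence of $\Phi_{k+1}^{(n)}$ show that $G_k^{(n)}\to G_k^{(0)}$ along every such $(\nu_n)$. Lemma 2, applied to $q_k=f_k-G_k$, gives (C). □

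We next pass from stages to whole strategies. Recall the Fenchel–Moreau formula: a proper convex l.s.c. function $R:\mathcal P(\mathbb H_{m+1})\to[0,\infty]$ satisfies

$$R(\lambda)=\sup_{g\in C_b}\Big\{\inf_{\lambda'}\Big(R(\lambda')+\int g\,d\lambda'\Big)-\int g\,d\lambda\Big\}.\tag{4}$$

We call the original problem *inf-compact* if all sets $\{R^{(0)}\le L\}$ are weakly compact.

**Corollary 1.** *Assume (I), (C) and (P). Then every sequence $(\lambda_n)$ with $\sup_nR^{(n)}(\lambda_n)<\infty$ is tight, $R^{(n)}$ epi-converges to $R^{(0)}$ on $\mathcal P(\mathbb H_{m+1})$ in the ordinary sense, and the original problem is inf-compact. In particular, strategic measures with vanishing regrets have limit laws, and all of these are optimal for the original problem.*

*Proof.* Let the regrets of $(\lambda_n)$ be bounded. Suppose that, along a subsequence, the marginals on $\mathbb H_k$ form a $k$-sequence. The laws of $\Phi_k^{(n)}$ are tight, and $r_k^{(n)}$ is bounded in mean. So the marginals $\nu_n$ on $\mathbb H_k\times\mathbb A_k$ form a bounded decision sequence.

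By (E1) for $f_k$, Lemma 1 and the portmanteau theorem, a further subsequence converges to a law $\nu_0$ on the feasible pairs, and

$$\int r_k^{(0)}d\nu_0\le\liminf_n\int r_k^{(n)}d\nu_n.$$

By (P), the marginals on $\mathbb H_{k+1}$ converge to $\nu_0\otimes P_{k+1}^{(0)}$. Induction on $k$ proves tightness and the lower inequality of epi-convergence.

Every subsequence of $(R^{(n)})$ has a further subsequence with an epi-limit $R^*$, because the space has a countable base [5, Theorem 8.5]. This limit is convex and l.s.c., and $R^*\ge R^{(0)}$. The tightness just proved implies that $R^*$ has compact sublevel sets and that infima converge under bounded continuous perturbations. By (1) and Theorem 3,

$$\inf_\lambda\Big(R^*(\lambda)+\int g\,d\lambda\Big)=\lim_n\big(v^{(n)}(g)-v^{(n)}(0)\big)=v^{(0)}(g)-v^{(0)}(0).$$

Now (4) and (1) give $R^*\le R^{(0)}$. Hence $R^*=R^{(0)}$. □

Stability concerns functions at all stages. The next theorem shows that, given (C) and a choice at every stage, it is detected by the numbers $v^{(n)}(g)$. Using a two-way choice to detect information is the idea behind the optimal stopping topology in [1]. The additional difficulty here is that changing a decision changes the measure one wants to test.

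**Theorem 4.** *Let (I) and (C) hold. Suppose that in the original model every history of the stages $1,\dots,m$ has at least two feasible decisions. Then the following statements are equivalent.*

*(a) The approximation is stable.*

*(b) Condition (P) holds.*

*(c) The original problem is inf-compact, and $v^{(n)}(g)\to v^{(0)}(g)$ for all $g\in C_b(\mathbb H_{m+1})$.*

*Proof.* By Theorem 3 and Corollary 1, only (c)⇒(b) remains.

*Step 1: if $R^{(n)}(\lambda_n)\le L$, then $(\lambda_n)$ is tight and its limit laws are strategic for the original model.* By (1) and (c), for all $g$,

$$L+\liminf_n\int g\,d\lambda_n\ge\inf_\lambda\Big(R^{(0)}(\lambda)+\int g\,d\lambda\Big).\tag{5}$$

Given $M,\varepsilon,\eta>0$, choose a compact $K$ with $\lambda(K)\ge1-\eta$ whenever $R^{(0)}(\lambda)\le M$. Use a complete metric and take $g=-M\min\{1,\operatorname{dist}(\cdot,K)/\varepsilon\}$. The right-hand side of (5) is at least $-M\eta$, so

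$$\limsup_n\lambda_n(\operatorname{dist}(\cdot,K)\ge\varepsilon)\le\eta+L/M.$$

This proves tightness. By (5), applied to a convergent subsequence, and (4), every limit law satisfies $R^{(0)}\le L$.

*Step 2: for every bounded decision sequence $(\nu_n)$ over a $k$-sequence, $(\nu_n\otimes P_{k+1}^{(n)})$ is tight and its limit laws have the form $\nu\otimes P_{k+1}^{(0)}$.* By (I), the functions $f_j^{(n)}$, $j\le k$, are bounded above in probability. For $j\ge1$, the conditional probability of $|\Phi_j^{(n)}|>L+1$ is at most $\min\{1,T_{j-1,L}^{(n)}\}$. So the $\Phi_j^{(n)}$, and therefore the $r_j^{(n)}$, are bounded in probability. Also $r_0^{(n)}=0$.

Modify the generating strategies as follows. Whenever a decision at a stage $j\le k$ has $r_j^{(n)}>L$, replace it by a $1$-minimizer of $f_j^{(n)}$. Use $1$-minimizers after stage $k$. For $L\ge1$ the new regrets are at most $mL$. Given $\eta>0$, we can choose $L$ so that the laws on $\mathbb H_{k+1}$ change by at most $\eta$ in total variation, for all $n$.

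Step 1 now gives tightness. Total variation distance is weakly l.s.c., so each limit law is within $\eta$ of a law of the form $\nu\otimes P_{k+1}^{(0)}$. This form is preserved under total variation limits, and Step 2 follows. For $k=0$ it is already (P).

*Step 3: (P) for $k\ge1$.* Let $(\nu_n)$ be a convergent bounded decision sequence over a $k$-sequence $\mu_n\to\mu_0$. Fix $\psi\in C_b(\mathbb S_{k+1})$ and put $p_n:=P_{k+1}^{(n)}\psi$. Pass to a subsequence on which the laws of $(h,x,p_n(h,x))$ converge to some $\rho$. By Lemma 1(ii), it suffices to show that $p=p_0(h,x)$ $\rho$-almost surely.

Let $\delta$ be a Borel decision rule which is $\mu_0$-almost surely feasible, and let $(\nu_n')$ be a recovery sequence for it, provided by (C). Let $\theta(h,x,p)$ be continuous with values in $[0,1]$. Given $h$, draw $x$ according to $\nu_n$ and keep it with probability $\theta(h,x,p_n(h,x))$. Otherwise draw a new decision according to $\nu_n'$. The resulting laws $\nu_n''\le\nu_n+\nu_n'$ form a bounded decision sequence over $(\mu_n)$.

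Along a further subsequence, the laws of $(h,x,p_n)$ under $\nu_n''$ converge to $\theta\rho+\sigma$. Here $\sigma$ comes from the redrawn decisions. Its $(h,x)$-marginal is dominated by $\lim\nu_n'$, so $\sigma$ is carried by $\{x=\delta(h)\}$.

For $b\in C_b(\mathbb H_k\times\mathbb A_k)$ we have $\int b\,p_n\,d\nu_n''=\int b\,\psi\,d(\nu_n''\otimes P_{k+1}^{(n)})$. Step 2 therefore gives

$$\int b(h,x)\big(p-p_0(h,x)\big)\,d(\theta\rho+\sigma)=0.$$

This identity extends to bounded Borel $b$. Taking $b=\chi_{\{x\ne\delta(h)\}}$ removes $\sigma$:

$$\int\theta\,\chi_{\{x\ne\delta(h)\}}\big(p-p_0(h,x)\big)\,d\rho=0.$$

Since $\theta$ is arbitrary, $p=p_0(h,x)$ holds $\rho$-almost surely on $\{x\ne\delta(h)\}$.

By assumption, the Borel set $\{q_k^{(0)}<\infty,\ x\ne\delta(h)\}$ has nonempty sections. So there is a second Borel rule $\delta'$ which is almost surely feasible and different from $\delta$. Repeating the argument with $\delta'$ covers the remaining set. □

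By Corollary 1, inf-compactness holds whenever the constant sequence $(DM^{(0)})$ satisfies (I), (C) and (P). This corresponds to the assumptions for $i_n=0$ in [14].

The hypotheses cannot simply be omitted. In the following three examples $m=1$.

- *Condition (I) in Theorem 3.* Let there be one decision and a constant final state. Let $s_1=1$ with probability $1/n$ and $s_1=0$ otherwise, and put $c_1^{(n)}=ns_1$. In the original model let $s_1=0$ and $c_1^{(0)}=0$. Then (C) and (P) hold, but the optimal values are $1$ and $0$.
- *Two decisions in Theorem 4.* Let there be one decision and no costs. Let $s_1$ be uniform on $[0,1]$, and let $s_2$ be its $n$-th binary digit. In the original model let $s_2$ be an independent fair digit. Then (c) holds, but (P) fails.
- *Condition (C) in Theorem 4.* Let there be two decisions, a uniform $s_1$ and a constant final state. Let $c_1^{(n)}$ be the $n$-th binary digit of $s_1$, and let $c_1^{(0)}=1/2$. Then (b) and (c) hold, but the approximation is not stable.

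## 6 Pointwise Sufficient Conditions for Stability

Let $\mathbb S_k=\mathbb S_k'\times\mathbb S_k''$, where either Polish factor may be a single point. Write a history as $h=(z,w)$. Here $z$ collects the $\mathbb S''$-components, and $w$ collects the $\mathbb S'$-components and the decisions. No continuity in $z$ will be needed.

To allow exceptional sets, fix Borel sets $H_k^*\subset\mathbb H_k$, with $H_0^*=\mathbb H_0$, such that

$$P_{k+1}^{(0)}\big(\{s:(h,x,s)\in H_{k+1}^*\}\,\big|\,h,x\big)=1\quad\text{if }h\in H_k^*\text{ and }q_k^{(0)}(h,x)<\infty.$$

A sequence of histories is *regular* with limit $h=(z,w)$ if $h\in H_k^*$, $h_n=(z,w_n)$ and $w_n\to w$.

**Theorem 5.** *Let the following assumptions hold for each $k=0,\dots,m$ and each regular sequence $h_n\to h$.*

*(i) $q_k^{(n)}(h_n,\cdot)$ epi-converges to $q_k^{(0)}(h,\cdot)$, and every sequence $(x_n)$ with $\sup_nq_k^{(n)}(h_n,x_n)<\infty$ has a cluster point.*

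*(ii) If such a sequence $(x_n)$ converges to $x$, then $P_{k+1}^{(n)}(\cdot|h_n,x_n)\to P_{k+1}^{(0)}(\cdot|h,x)$ weakly, the $\mathbb S''_{k+1}$-marginals converge setwise, and $\lim_{L\to\infty}\limsup_nT_{k,L}^{(n)}(h_n,x_n)=0$.*

*(iii) $\sup_nf_k^{(n)}(h_n,x_n)<\infty$ implies $\sup_nq_k^{(n)}(h_n,x_n)<\infty$.*

*Then (I), (C) and (P) hold. Moreover, for all $g\in C_b(\mathbb H_{m+1})$ and all regular sequences,*

$$\Phi_{k,g}^{(n)}(h_n)\to\Phi_{k,g}^{(0)}(h),\qquad K\text{-}\limsup_nW_{k,g}^{(n)}(h_n)\subset W_{k,g}^{(0)}(h),$$

*where $K\text{-}\limsup$ is the outer Kuratowski-Painlevé limit.*

*Proof.* We show by forward induction that every $k$-sequence $\mu_n\to\mu_0$ has the following property.

(∗) We have $\mu_0(H_k^*)=1$. If measurable sets $B_n$ satisfy $\limsup_n\mu_n(B_n)>0$, then there is a regular sequence with $h_n\in B_n$ on an infinite set of indices.

This is trivial for $k=0$. Assume it for $k$. Property (∗) extends to $q_k$-bounded decision sequences in the following form.

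(∗∗) If $\limsup_n\nu_n(B_n)>0$, then along a subsequence there are $(h_n,x_n)\in B_n$ with $(h_n)$ regular, $(x_n)$ convergent, and $q_k^{(n)}(h_n,x_n)$ bounded above.

To see this, choose $L$ and compact subsets of $B_n\cap\{q_k^{(n)}\le L\}$ whose measures do not tend to zero. Apply (∗) to their projections, and then use (i).

*Step 1: the $z$-marginals converge setwise.* Let $O$ be open, and let closed sets $C_j$ increase to $O$. Then

$$\lim_j\limsup_n\mu_n(z\in O\setminus C_j)=0.\tag{6}$$

Otherwise (∗), applied along a diagonal sequence, would give one $z$ lying in infinitely many of the sets $O\setminus C_j$. By (6) and the portmanteau theorem, $\limsup_n\mu_n(z\in O)\le\mu_0(z\in O)$. Outer regularity extends this inequality to all Borel sets. Taking complements gives setwise convergence.

*Step 2: (I).* Suppose that an $f_k$-bounded sequence is not $q_k$-bounded. Then, for some $L$ and some $L_n\to\infty$, the sets $\{f_k^{(n)}\le L,\ q_k^{(n)}>L_n\}$ have measures bounded away from zero along a subsequence. Applying (∗) to projections of compact subsets contradicts (iii).

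If (3) fails for a $q_k$-bounded sequence, then $\nu_n(T_{k,L_n}^{(n)}>\varepsilon)>\varepsilon$ along a subsequence, for some $\varepsilon>0$ and $L_n\to\infty$. Now (∗∗) contradicts (ii).

*Step 3: (C).* Let $g'\in C_b(\mathbb H_k\times\mathbb A_k)$. By (i), along every regular sequence the infima of $(q_k^{(n)}+g')(h_n,\cdot)$ converge to the infimum of $(q_k^{(0)}+g')(h,\cdot)$, and the latter is attained. By Step 1 and Lemma 3, statement (c) of Theorem 1 holds for $u_n=q_k^{(n)}$.

*Step 4: (P).* Put $p_n=P_{k+1}^{(n)}\psi$ for $\psi\in C_b(\mathbb S_{k+1})$. By (i) and (ii), the functions $q_k^{(n)}+\alpha p_n$ satisfy the assumption of Lemma 3 along every convergent bounded decision sequence. By (C), the laws of $(h,x,q_k^{(n)},p_n)$ are tight. Their limits satisfy $y+\alpha p\ge q_k^{(0)}+\alpha p_0$ for all integers $\alpha$. Hence $p=p_0$, and Lemma 1(ii) applies.

*Step 5: (∗) for $k+1$.* Let $\lambda_n=\nu_n\otimes P_{k+1}^{(n)}$ be a $(k+1)$-sequence. By Steps 3 and 4, its limit is $\nu_0\otimes P_{k+1}^{(0)}$, with $\nu_0$ carried by feasible pairs. So the limit is carried by $H_{k+1}^*$.

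Suppose that $\lambda_n(B_n)>2\varepsilon$ along a subsequence. We may take the $B_n$ compact. The pairs $(h,x)$ at which the section of $B_n$ has $P_{k+1}^{(n)}$-probability greater than $\varepsilon$ form a set of $\nu_n$-measure greater than $\varepsilon$. Choose such pairs $(h_n,x_n)\to(h,x)$ by (∗∗), and denote the sections by $E_n$. By (i), $x$ is feasible at $h$.

If no regular sequence met infinitely many $B_n$, then Lemma 3 would apply to $Y_n=-\chi_{E_n}$, $Y_0=0$ and the measures in (ii). It would give $P_{k+1}^{(n)}(E_n|h_n,x_n)\to0$, a contradiction. The induction is complete.

Finally, the Dirac measures at a regular sequence have property (∗). Both the present induction and the sufficiency proof of Theorem 3 use only sequences obtained from the starting one by the recursion in Definition 3. We may therefore start from these Dirac measures. The two statements of Definition 4 then give the pointwise assertions. □

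If all $\mathbb S_k''$ are trivial, (ii) is the continuous weak convergence of [13] and [11], with uniform integrability. If all $\mathbb S_k'$ are trivial, we are in the setting of [14]. In that case, impose assumptions (i)–(iii) of [14, Theorem 5] on the sets $H_k^*$, together with setwise convergence of the measures and uniform integrability of $c_k^{(n)}$ and $\Phi_{k+1}^{(n)}$. By Lemma 3 the expected stage costs converge, so Theorem 5 applies. Setwise convergence is what assumption (iv) of [14] says when it is required for all indicator costs $c_k=\chi_B(s_{k+1})$.

For bounded costs which are merely measurable in the states, we can also identify the exact requirement on the measures.

**Corollary 2.** *Let $D_k^{(n)}\equiv\mathbb A_k$ be compact with at least two points, $k=1,\dots,m$. For each fixed state history, let the original measures be setwise continuous in the decisions. Consider uniformly bounded Borel total costs $c_m^{(n)}=F^{(n)}(\bar s,\bar x)$, with all other stage costs zero. The following statements are equivalent.*

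*(a) The optimal values converge whenever $F^{(n)}=F$ for all $n\in N_0$ and $F$ is continuous in $\bar x$.*

*(b) Condition (P) holds, and the state marginals of every $(m+1)$-sequence converge setwise.*

*(c) The approximation is stable whenever $F^{(n)}(\bar s,\bar x_n)\to F^{(0)}(\bar s,\bar x)$ for all $\bar s$ and all $\bar x_n\to\bar x$.*

*Proof.* Condition (I) holds, and the $k$-sequences do not depend on the costs. Zero costs satisfy (C) by Theorem 1(c). Clearly (c) implies (a).

Assume (a). Theorem 5 for the constant sequence of original models with zero costs, together with Corollary 1, gives inf-compactness. Theorem 4 then gives (P).

Let closed sets $C_j$ of state histories increase to an open set $O$. Apply Theorem 5, with approximation index $j$, to the original measures and the costs $-\chi_{O\setminus C_j}\to0$. It shows that the largest probability $\pi_j$ of $O\setminus C_j$ in the original model tends to zero. By (a), $\limsup_n\mu_n(\bar s\in O\setminus C_j)\le\pi_j$ for every $(m+1)$-sequence. This is (6), and setwise convergence follows as before.

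Assume (b), and let the costs be as in (c). By Lemma 3, $F^{(n)}\to F^{(0)}$ along every $(m+1)$-sequence. By Theorem 2, $q_m^{(n)}\to q_m^{(0)}$ along every convergent decision sequence over an $m$-sequence. Lemma 2 with $u_n=0$ gives (C), and Theorem 3 gives stability. □

We close with an approximation that requires neither continuity in the states nor setwise convergence. Let $\mathbb S_k=[0,1]$, and let $D_k\equiv\mathbb A_k$ be compact. Suppose that the original measures have Lebesgue densities, and that densities and costs are bounded, Borel in the states and continuous in the decisions.

First average the densities and costs over dyadic cubes of side $2^{-n}$ in the state variables. By the martingale convergence theorem for Banach-space-valued functions, the averages converge uniformly in the decisions at almost every state path. Let $H_k^*$ consist of the histories for which almost all continuations of the states are such paths. By Fubini's theorem and bounded convergence, Theorem 5 applies with trivial $\mathbb S_k'$.

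Now move the mass of each dyadic interval to its left endpoint. This produces models which visit finitely many states. Their strategies lift to the averaged models by looking only at the intervals. Rounding leaves $q_k^{(n)}$ unchanged, moves each state by at most $2^{-n}$, and moves each one-step measure by at most $2^{-n}$ in the Prokhorov metric. Hence (C) and (P) carry over. By Theorem 3 these finite-state approximations are stable, although their measures are singular with respect to the original ones and the original data may be discontinuous at every state.
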